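# Sharp tolerance thresholds for weak bilevel problems with a generic least-squares follower on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keraoui, Saissi and Aboussoror proved that solutions of regularized perturbed weak bilevel problems accumulate at solutions of the original problem, however fast the follower's tolerance $\varepsilon_n$ tends to zero. Two of their assumptions couple the players' objectives. We determine how far the conclusion extends without these two, for a grid perturbation of mesh $h_n$ and $\varepsilon_n=h_n^{\gamma+o(1)}$. The follower solves $\ell$ linear equations by least squares in the unit ball of $\mathbb R^m$, where $m\ge3$ and $k=m-\ell\ge1$. The matrix depends affinely on $d$ variables of the leader. For almost every such matrix family, and on regular sets of decisions, the conclusion holds for all continuous leader objectives if $\gamma<2m/(\ell+\min\{d,k\})$, and it can fail for every larger $\gamma$. For homogeneous equations and $d\le\min\{k,\ell\}$, we identify the limit for all but $k$ values of $\gamma$. As $\gamma$ crosses the values $2mj/(\ell j+d)$, $j=1,\dots,k$, the limit passes from the weak to the strong problem through a chain of min-max problems of Courant–Fischer type.

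**Keywords.** Bilevel optimization; Discretization; Epi-convergence; Geometry of numbers.

**2020 Mathematics Subject Classification.** 90C31, 91A65, 11H06, 37A17.

## 1. Introduction

Let $X$ and $Y$ be nonempty compact sets, and let $F,f:X\times Y\to\mathbb R$ be continuous. We study the weak (pessimistic) bilevel problem

$$(S):\qquad \min_{x\in X}w(x),\qquad w(x)=\max_{y\in\mathscr M(x)}F(x,y),$$

where $\mathscr M(x)$ is the set of minimizers of $f(x,\cdot)$ on $Y$. The leader, who chooses $x$, guards against the worst optimal reply of the follower. In the strong (optimistic) problem, the leader minimizes $w^o(x)=\min_{y\in\mathscr M(x)}F(x,y)$ instead.

Keraoui, Saissi and Aboussoror [13] perturb the data to $(F_n,f_n)$ and replace $\mathscr M(x)$ by the sequential closure of the set of strict $\varepsilon_n$-minimizers of $f_n(x,\cdot)$. They prove that limits of subsequences of solutions of the resulting problems $(S_n)$ solve $(S)$, and they ask for approximation methods suited to this approach. Their theorem needs no relation between $\varepsilon_n$ and the size of the perturbation. It also requires only epi-convergence of $f_n$, so the follower may be restricted to a grid. In exchange, two of its assumptions couple $f_n$ with $-F$. We show in Proposition 3.1 that these force $w=w^o$. We therefore ask how much freedom in $\varepsilon_n$ survives without the coupling, and what the scheme computes when $\varepsilon_n$ is too small.

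Let us review the closest work. Strict $\varepsilon$-solutions go back to Loridan and Morgan [15]; see [8, 14] for later developments. It is known that limits of solutions of perturbed problems need not be solutions. The lower Stackelberg equilibria studied in [7] provide a larger set that is stable. When the lower level is unperturbed and $w$ is lower semicontinuous, any $\varepsilon_n\to0$ works, as in the recent result of Parra and Salas [18, Theorem 5.2]. Sufficient parameter rules for penalty and Gibbs approximations are given in [5, 6, 16], and in [16] the rates depend on the dimension of $\mathscr M(x)$. For a grid of mesh $h_n$ and a least-squares follower, rounding shows that $\varepsilon_n/h_n^2\to\infty$ is sufficient. We know of no earlier result that gives the exact exponent for such followers or identifies the limit beyond it.

We take $Y$ to be the Euclidean unit ball of $\mathbb R^m$, and

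$$f(x,y)=|A(s)y-b|^2,\qquad x=(s,b)\in\mathbb R^d\times\mathbb R^\ell,\qquad A(s)=A_0+\sum_{i=1}^d s_iA_i\in\mathbb R^{\ell\times m}.\tag{1}$$

Throughout, $m\ge3$, $1\le\ell<m$, $d\ge1$ and $k=m-\ell$. A decision $x$ is *admissible* if $A(s)$ has rank $\ell$ and $A(s)y=b$ has a solution with $|y|<1$. Then $\mathscr M(x)$ is a $k$-dimensional ball. Put

$$\gamma_j=\max\Big\{2,\ \frac{2mj}{\ell j+d}\Big\}\quad(1\le j\le k),\qquad\gamma_{k+1}=+\infty .$$

Let $\varepsilon_n=h_n^{\gamma+o(1)}$, and let $X$ be a compact set of admissible decisions that is the closure of its interior, either in $\mathbb R^d\times\{0\}$ or in $\mathbb R^d\times\mathbb R^\ell$. We prove the following for Lebesgue almost every $\mathbf A=(A_0,\dots,A_d)$.

* If $\gamma<\gamma_1$, the conclusion of [13] holds for every continuous $F$. If $\gamma>\gamma_1$, it fails for suitable $X$ and $F$ (Corollary 4.1).
* Suppose that $b=0$, $d\le\min\{k,\ell\}$ and $\gamma_j<\gamma<\gamma_{j+1}$. Then the scheme converges to a different game, in which the leader may confine the follower to any central section of $\mathscr M(x)$ of codimension $j$ (Theorem 4.1). For a positive semidefinite quadratic form $F(x,\cdot)$ and $j<k$, the scheme thus minimizes the $(j+1)$-th largest eigenvalue of the form on $\ker A(s)$, whereas $(S)$ minimizes the largest.
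* If the leader also chooses $b$ and $F$ is concave in $y$, the limit jumps at $\gamma_1$ from the weak problem to the strong one (Theorem 4.2).

For example, if $m=4$ and $\ell=d=1$, the transitions occur at $\gamma=4$, $16/3$ and $6$. They are caused by the leader's optimization: for almost every fixed $s$, the discrete objective converges to $w$ for all $\gamma<2m/\ell$, which is $8$ in this example (Proposition 4.1).

The proofs reduce the question to the existence of integer vectors almost orthogonal to $\ker A(s)$. We exchange generic coefficients for a random lattice, as in Athreya and Margulis [2]. We then use the spectral method for shrinking targets developed in [10, 11, 12], together with Oh's bound on matrix coefficients [17].

Section 2 collects the results that we quote. Section 3 introduces the grid perturbation and studies the lower level. Section 4 identifies the limit problems, and Section 5 concludes.

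## 2. Preliminaries

We write $\liminf$ and $\limsup$ for the Painlevé–Kuratowski limits of subsets of $\mathbb R^m$. Both are closed sets. The letters $c$ and $C$ denote positive constants that may change from line to line. A number $h$ is *dyadic* if $h=2^{-i}$ with $i\in\mathbb N$.

**Definition 2.1.** Functions $w_n$ on a compact metric space $X$ *epi-converges* to $W$ if, for every $x\in X$,

i) $\liminf_n w_n(x_n)\ge W(x)$ for every sequence $x_n\to x$;

ii) $\limsup_n w_n(x_n)\le W(x)$ for some sequence $x_n\to x$.

In this case $\inf w_n\to\min W$, and every accumulation point of a sequence of minimizers of the $w_n$ minimizes $W$ ([3]).

**Remark 2.1.** Suppose that $W$ is continuous. By a diagonal argument, ii) holds everywhere as soon as, for every $x$ in a dense set and every $\eta>0$, some sequence $x_n\to x$ satisfies $\limsup_n w_n(x_n)\le W(x)+\eta$.

Let $G=SL_m(\mathbb R)$ and $K=SO(m)$. Let $\mathscr L=G/SL_m(\mathbb Z)$ be the space of lattices of covolume one, with its invariant probability measure $\mu$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

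**Theorem 2.1.** (Mahler; see [9, Chapter VIII]) *Let $\lambda_i$ be the successive minima of a lattice in $\mathbb R^m$ for some norm. Let $\lambda_i^*$ be those of the dual lattice for the dual norm. Then $\lambda_i\lambda^*_{m+1-i}\le m!$ for all $i$.*

**Theorem 2.2.** *Let $U\subset\mathbb R^m$ be a Borel set of finite positive volume.*

i) ([19, 20]) *For $1\le j<m$, the mean number of linearly independent $j$-tuples in $\Lambda\cap U$, over $\Lambda\in\mathscr L$, is $(\operatorname{vol}U)^j$.*

ii) ([1, Theorem 2.2]) $\mu\{\Lambda:\Lambda\cap U=\emptyset\}\le C_m/\operatorname{vol}U$.

**Theorem 2.3.** ([4, §§1 and 4]) *Write $g\in G$ as $g=\kappa au$, with $\kappa\in K$, $a$ positive diagonal and $u$ upper unipotent. The Haar measure of $G$ is proportional to $\prod_{i<i'}(a_i/a_{i'})\,d\kappa\,da\,du$, where $d\kappa$, $da$ and $du$ are Haar measures. On the Siegel set $\{a_i\le2a_{i+1},\ |u_{ii'}|\le1\}$, the fibres of the map $g\mapsto g\mathbb Z^m$ have bounded cardinality.*

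**Theorem 2.4.** (Oh [17, Theorem 1.1]) *Let $m\ge3$ and $0<p<1$, and put*

$$\Delta(g)=\prod_{i\le m/2}\frac{\sigma_i(g)}{\sigma_{m+1-i}(g)}.$$

*Let $\pi$ be a unitary representation of $G$ without nonzero invariant vectors. For $K$-finite vectors $v,v'$ and $g\in G$,*

$$|\langle\pi(g)v,v'\rangle|\le C_{m,p}\big(\dim\langle Kv\rangle\,\dim\langle Kv'\rangle\big)^{1/2}\,\|v\|\,\|v'\|\,\Delta(g)^{-p/2}.$$

## 3. A Grid Perturbation

### 3.1. The coupling assumptions and the scheme

Fix $x\in X$. Applied to the constant sequence $x$, assumptions (3.4), (3.5), (3.7) and (3.8) of [13] give, respectively, the following for every $y\in Y$:

* (a) $\limsup_n f_n(x,y_n)\le f(x,y)$ for some $y_n\to y$;
* (b) $\liminf_n f_n(x,y_n)\ge f(x,y)$ for all $y_n\to y$;
* (c) $\limsup_n f_n(x,y_n)\le-F(x,y)$ for some sequence $(y_n)$ in $Y$;
* (d) $\liminf_n f_n(x,y_n)\ge-F(x,y)$ for all $y_n\to y$.

We call (3.7) and (3.8) the coupling assumptions.

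**Proposition 3.1.** *Let $Y$ be any sequentially compact space, and assume (a)–(d). Then every point of $\mathscr M(x)$ maximizes $F(x,\cdot)$ over $Y$. In particular, $F(x,\cdot)$ is constant on $\mathscr M(x)$.*

*Proof.* By (a) and (d), $f(x,\cdot)\ge-F(x,\cdot)$. Given $z\in Y$, take the sequence provided by (c) for $z$, and a subsequence converging to some $\bar y$. Replace the other terms by $\bar y$ and apply (b). This gives $f(x,\bar y)\le-F(x,z)$. For $y\in\mathscr M(x)$ we obtain
$$-F(x,y)\le f(x,y)\le f(x,\bar y)\le-F(x,z).\qquad\square$$

From now on, $Y$ is the unit ball, $f$ is given by (1), $X$ is a nonempty compact set of admissible decisions, and $F$ is any continuous function. We fix positive sequences with

$$h_n\to0,\qquad \frac{\log\varepsilon_n}{\log h_n}\to\gamma\in(0,\infty).$$

Let $Y_n=Y\cap h_n\mathbb Z^m$, and define

$$v_n(x)=\min_{y\in Y_n}f(x,y),\qquad \mathscr M_n(x)=\{y\in Y_n: f(x,y)<v_n(x)+\varepsilon_n\}.$$

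The regularized perturbed problem is

$$(S_n):\qquad\min_{x\in X}w_n(x),\qquad w_n(x)=\max_{y\in\mathscr M_n(x)}F(x,y).$$

Since $v_n$ is continuous, a point of $\mathscr M_n(x)$ belongs to $\mathscr M_n(x')$ for all $x'$ near $x$. Hence $w_n$ is lower semicontinuous and $(S_n)$ has a solution.

**Remark 3.1.** This is the scheme of [13] with $F_n=F$ and $f_n=f+L\mathbf 1_{Y\setminus Y_n}$, where $L>\max f+\sup_n\varepsilon_n$. The function $f_n$ is lower semicontinuous, is continuous in $x$, and satisfies $f_n\ge f$. Every point of $Y$ is a limit of points of $Y_n$. It follows that all the assumptions on the data in [13, Theorem 4.1] hold, except possibly the two coupling assumptions.

If $x_n\to x$ and $x$ is admissible, then $v_n(x_n)\to0$. Consequently $\limsup_n\mathscr M_n(x_n)\subset\mathscr M(x)$. For $x_n\to x$ in $X$, this gives

$$w^o(x)\le\liminf_n w_n(x_n)\le\limsup_n w_n(x_n)\le w(x).\tag{2}$$

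### 3.2. Lattice vectors almost orthogonal to the solution sets

Put $\theta_j=\gamma_j/2$ and

$$Z_s(R,\delta)=\{\xi+A(s)^{T}\nu:\ \xi\in\mathbb R^m,\ \nu\in\mathbb R^\ell,\ |\xi|\le R,\ |\nu|\le R/\delta\}.$$

For $1\le j\le k$, consider the following properties of a pair $(\mathbf A,\Lambda)$, where $\Lambda\in\mathscr L$.

* **(N$_j$)** Let $0<\theta<\theta_j$ and $R>0$. For all small $h$, there is no $s$ with $|s|\le R$ such that $hZ_s(R,h^\theta)$ contains $j$ linearly independent vectors of $\Lambda$.
* **(N$_*$)** For almost every $s$ the following holds. If $0<\theta<m/\ell$ and $R>0$, then $\Lambda\cap hZ_s(R,h^\theta)=\{0\}$ for all small $h$.
* **(E$_j$)** Let $\theta>\theta_j$, $\eta>0$ and $\xi_1,\dots,\xi_j\in\mathbb R^m$, and let $O\subset\mathbb R^d$ be nonempty and open. For all small dyadic $h$, there are $s\in O$, $q_i\in\Lambda$ and $\nu_i\in\mathbb R^\ell$ with

$$|\nu_i|<h^{-\theta},\qquad |q_i/h-A(s)^T\nu_i-\xi_i|<\eta\qquad(1\le i\le j).\tag{3}$$

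**Proposition 3.2.** *There is a set $\mathscr G$ of families $\mathbf A$, of full Lebesgue measure, such that for every $\mathbf A\in\mathscr G$ the matrix $A_0$ has rank $\ell$ and $(\mathbf A,\mathbb Z^m)$ satisfies*

i) *(N$_*$), (N$_1$), …, (N$_k$) and (E$_1$);*

ii) *(E$_1$), …, (E$_k$), if $d\le\min\{k,\ell\}$.*

We need two lemmas.

**Lemma 3.1.** *Let $1\le j<m$, let $\zeta_1,\dots,\zeta_j\in\mathbb R^m$ be linearly independent, and let $\eta>0$ and $0<p<1$. For $0<\rho\le1$ there is a bounded measurable function $\varphi_\rho\ge0$ on $\mathscr L$, with mean $\beta_\rho\ge c\rho^{mj}$, such that*

1) *if $\varphi_\rho(\Lambda)>0$, then $\Lambda$ contains vectors $z_1,\dots,z_j$ with $|z_i/\rho-\zeta_i|<\eta$;*

2) *for all $g\in G$,*
$$\Big|\int\varphi_\rho(g\Lambda)\varphi_\rho(\Lambda)\,d\mu-\beta_\rho^2\Big|\le C\beta_\rho\,\Delta(g)^{-p/2}.$$

*The constants do not depend on $\rho$.*

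*Proof.* Since $j<m$, there is $g_0\in G$ with $g_0e_i=\zeta_i$ for $i\le j$. Choose an open neighbourhood $V$ of the identity such that $|gg_0g'e_i-\zeta_i|<\eta$ for $g,g'\in V$ and $i\le j$. Put

$$a_\rho=\operatorname{diag}\big(\rho I_j,\ \rho^{-j/(m-j)}I_{m-j}\big),\qquad T_\rho=\{g_0g'a_\rho\mathbb Z^m:g'\in V\},\qquad\beta_\rho=\mu(T_\rho).$$

The set $V$ contains a product $V_1V_2V_3$ of small neighbourhoods of the identity in the three factors of Theorem 2.3. We take $V_3$ of the form $\{|u_{ii'}|\le c\text{ for }i<i'\}$. The diagonal of $a_\rho$ is nondecreasing, so $a_\rho V_3a_\rho^{-1}\subset V_3$. Thus $Va_\rho$ contains $V_1(V_2a_\rho)V_3$. This last set lies in the Siegel set, and its Haar measure is at least
$$c\big(\rho^{1+j/(m-j)}\big)^{j(m-j)}=c\rho^{mj}.$$
Theorem 2.3 gives $\beta_\rho\ge c\rho^{mj}$.

Fix $\chi\in C_c^\infty(V)$ with $\chi\ge0$ and $\int\chi=1$, and set
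$$\varphi_\rho(\Lambda)=\int_G\chi(g)\mathbf 1_{T_\rho}(g^{-1}\Lambda)\,dg.$$
Its mean is $\beta_\rho$, and 1) holds by the choice of $V$.

To prove 2), decompose $\varphi_\rho-\beta_\rho$ into its $K$-isotypic components $\psi_\tau$. They have mean zero, and $\dim\langle K\psi_\tau\rangle\le(\dim\tau)^2$. Derivatives of $\varphi_\rho$ along $K$ fall on $\chi$, so each has $L^2$ norm $O(\beta_\rho^{1/2})$. If $c_\tau\ge0$ is the Casimir eigenvalue of $\tau$, it follows that
$$\|\psi_\tau\|\le C_N(1+c_\tau)^{-N}\beta_\rho^{1/2}\qquad\text{for every }N.$$
For large $N$ this gives $\sum_\tau\dim\tau\,\|\psi_\tau\|\le C\beta_\rho^{1/2}$. Now apply Theorem 2.4, in the space of $L^2$ functions of mean zero, to each pair of components and sum. $\square$

Let $\Omega=\{s:\operatorname{rank}A(s)=\ell\}$. This set is open, and it is dense when $A_0$ has rank $\ell$. For $s\in\Omega$, let $\Pi_s$ be the orthogonal projection onto $\ker A(s)$, and let $\Pi_s^\perp=I-\Pi_s$. Put

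$$r=\min\{k,\ell\},\qquad J(s,t)=\prod_{i=1}^r\sigma_i\big(A(t)\Pi_s\big).$$

**Lemma 3.2.** *Let $d\le r$. For almost every $\mathbf A$, the function $J^{-p}$ is locally integrable on $\Omega\times\Omega$ for every $0<p<d/r$.*

*Proof.* Give $\mathbf A$ independent standard Gaussian entries, and fix $s\ne t$. Then $A(t)=\alpha A(s)+\tau B$, where $\alpha$ is a scalar, $B$ is a standard Gaussian matrix independent of $A(s)$, and

$$\tau=\operatorname{dist}\big((1,t),\mathbb R(1,s)\big)\ge\frac{|s-t|}{\sqrt{1+|s|^2}}.$$

Hence $A(t)\Pi_s=\tau B\Pi_s$. So $\tau^{-r}J(s,t)$ is distributed as the product of the singular values of a standard Gaussian $\ell\times k$ matrix. By Gram–Schmidt orthogonalization, this is a product of $r$ independent chi variables, each with at least one degree of freedom. Its moment of order $-p$ is finite because $p<1$.

Thus $\mathbb E\,J(s,t)^{-p}\le C|s-t|^{-rp}$ on bounded sets. The right side is integrable there because $rp<d$. Apply Fubini's theorem to a sequence of balls exhausting $\mathbb R^d$ and a sequence of exponents increasing to $d/r$. $\square$

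*Proof of Proposition 3.2.* In Steps 1–3 we prove the properties for almost every $\mathbf A$ and $\mu$-almost every $\Lambda$. It suffices to consider rational $\theta,R,\eta,\xi_i$ and rational balls $O$, so these may be fixed. In (N$_j$) and (N$_*$) it also suffices to consider dyadic $h$, after enlarging $R$. These reductions show as well that the properties define Borel sets of pairs $(\mathbf A,\Lambda)$. By the Borel–Cantelli lemma, it is enough to bound the probability of failure at $h$ by a constant times a positive power of $h$.

*Step 1: (N$_j$) and (N$_*$).* Put $\delta=h^\theta$. If $\theta<1$, the sets $hZ_s(R,\delta)$ shrink to $\{0\}$ uniformly for $|s|\le R$, and there is nothing to prove. For (N$_j$) we may therefore assume $\theta<mj/(\ell j+d)$.

Take a $\delta$-net of $\{|s|\le R\}$ with $O(\delta^{-d})$ points. If $|s-t|\le\delta$, then $Z_s(R,\delta)\subset Z_t(CR,\delta)$. The latter set lies within a bounded distance of a ball of radius $O(1/\delta)$ in a subspace of dimension at most $\ell$. Its volume is therefore $O(\delta^{-\ell})$. By Theorem 2.2 i), the probability of failure is at most

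$$C\delta^{-d}(h^m\delta^{-\ell})^j=Ch^{mj-\theta(\ell j+d)}.$$

The exponent is positive, which proves (N$_j$). For a fixed $s$ and $j=1$ no net is needed, and the bound is $Ch^{m-\theta\ell}$. Fubini's theorem in $(s,\Lambda)$ then gives (N$_*$).

*Step 2: (E$_1$).* Let $d'=\min\{d,k\}$, so that $\theta_1=m/(\ell+d')$. For almost every $\mathbf A$, the differential of $(s,\nu)\mapsto A(s)^T\nu$ has rank at least $\ell+d'$ at $(0,e_1)$. Since its minors are polynomials, the same holds on a dense open set. The image of $O\times\{|\nu|<1\}$ therefore contains a smooth embedded disc $\Sigma$ of dimension $\ell+d'$. With $\delta=h^\theta$, put

$$U=h\xi_1+\frac h\delta\,\{z:\operatorname{dist}(z,\Sigma)<\eta\delta\}.$$

Every $q_1\in\Lambda\cap U$ satisfies (3) for suitable $s$ and $\nu_1$. Moreover,
$$\operatorname{vol}U\ge c(h/\delta)^m\delta^{k-d'}=c\,h^{m-\theta(\ell+d')}.$$
By Theorem 2.2 ii), the probability of failure is at most $Ch^{\theta(\ell+d')-m}$, and the exponent is positive.

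*Step 3: (E$_j$) for $d\le r$.* Now $\theta_j=mj/(\ell j+d)<m/\ell$. Choose $\theta'$ with $\theta_j<\theta'<\min\{\theta,m/\ell\}$. Then choose $0<p<d/r$ with

$$\theta'(\ell j+rp)>mj.\tag{4}$$

Fix $s_0\in O\cap\Omega$. We have $\mathbb R^m=\ker A(s_0)\oplus\operatorname{im}A(s_0)^T$ and $j\le k$. So there are linearly independent $\zeta_1,\dots,\zeta_j\in\ker A(s_0)$ and vectors $\nu_i^0\in\mathbb R^\ell$ such that

$$|\Pi_s\zeta_i+A(s)^T\nu_i^0-\xi_i|<\eta/2\tag{5}$$

at $s=s_0$. Shrink $O$ to a ball around $s_0$ whose closure lies in $\Omega$ and on which (5) holds. Put

$$\delta=h^{\theta'},\qquad\rho=h\delta^{-\ell/m},\qquad g_s=\delta^{-\ell/m}(\Pi_s+\delta\Pi_s^\perp)\in G.$$

Note that $\rho\le1$. Take $\varphi_\rho$ from Lemma 3.1 with accuracy $\eta/2$, and define

$$\Phi(\Lambda)=\frac1{\operatorname{vol}O}\int_O\varphi_\rho(g_s\Lambda)\,ds.$$

Suppose that $\Phi(\Lambda)>0$. Then there are $s\in O$ and $q_i\in\Lambda$ with
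$$|h^{-1}(\Pi_s+\delta\Pi_s^\perp)q_i-\zeta_i|<\eta/2.$$
Projecting gives $|\Pi_sq_i/h-\Pi_s\zeta_i|<\eta/2$, and $\Pi_s^\perp q_i/h=A(s)^T\nu_i'$ with $|\nu_i'|\le C/\delta$. By (5) and $\theta'<\theta$, condition (3) holds for small $h$ with $\nu_i=\nu_i'-\nu_i^0$. So it remains to bound $\mu\{\Phi=0\}$.

The mean of $\Phi$ is $\beta_\rho$. To estimate its variance, let $s,t\in O$ and $g=g_sg_t^{-1}$. We have
$$\Pi_s\,g\,\Pi_t^\perp=\delta^{-1}\Pi_s\Pi_t^\perp,\qquad A(t)\Pi_s=A(t)\Pi_t^\perp\Pi_s.$$
Therefore

$$\sigma_i(g)\ge\delta^{-1}\sigma_i(\Pi_s\Pi_t^\perp)\ge c\,\delta^{-1}\sigma_i\big(A(t)\Pi_s\big).$$

Exchanging $s$ and $t$ gives the corresponding bound for $\sigma_i(g^{-1})=1/\sigma_{m+1-i}(g)$. Since $r\le m/2$ and every factor of $\Delta(g)$ is at least one,

$$\Delta(g)\ge c\,\delta^{-2r}J(s,t)J(t,s).$$

Lemmas 3.1 and 3.2 now give

$$\operatorname{Var}\Phi\le C\beta_\rho\delta^{rp}\iint_{O\times O}\big(J(s,t)^{-p}+J(t,s)^{-p}\big)\,ds\,dt\le C\beta_\rho\delta^{rp}.$$

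By Chebyshev's inequality,

$$\mu\{\Phi=0\}\le C\delta^{rp}\rho^{-mj}=Ch^{\theta'(\ell j+rp)-mj}.$$

The exponent is positive by (4).

*Step 4: return to $\mathbb Z^m$.* For $g\in G$, write $\mathbf Ag^{-T}=(A_0g^{-T},\dots,A_dg^{-T})$. The identity
$$g^{-1}\big(\xi+A(s)^T\nu\big)=g^{-1}\xi+\big(A(s)g^{-T}\big)^T\nu$$
shows that each property holds for $(\mathbf A,g\mathbb Z^m)$ exactly when it holds for $(\mathbf Ag^{-T},\mathbb Z^m)$. By Steps 1–3 and Fubini's theorem, there is a $g$ such that $(\mathbf A,g\mathbb Z^m)$ has the required properties for almost every $\mathbf A$. The linear isomorphism $\mathbf A\mapsto\mathbf Ag^{-T}$ preserves sets of full measure, which completes the proof. $\square$

### 3.3. Convergence results for the lower level

The first result says that if there are few almost orthogonal integer vectors, then the approximate replies fill a large section of $\mathscr M(x)$.

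**Proposition 3.3.** *Let $x_n=(s_n,b_n)$ converge to an admissible $x=(s,b)$. Let $0\le j<k$ and $\theta>\gamma/2$. Assume that, for every $R$ and all large $n$, the set $h_nZ_{s_n}(R,h_n^\theta)$ contains at most $j$ linearly independent integer vectors.*

1) *If $j=0$, then $\mathscr M(x)\subset\liminf_n\mathscr M_n(x_n)$.*

2) *Suppose that minimizers $y_n$ of $f(x_n,\cdot)$ on $Y_n$ converge to a point $y$ with $|y|<1$. Then there is a subspace $E\subset\ker A(s)$ of dimension $k-j$ such that, along a subsequence,*
$$(y+E)\cap Y\subset\liminf_n\mathscr M_n(x_n).$$

*Proof.* Put $B_n=A(s_n)$ and $\delta_n=h_n^\theta$, so that $\delta_n^2=o(\varepsilon_n)$. Consider the norm $(|u|^2+\delta_n^{-2}|B_nu|^2)^{1/2}$ on $\mathbb R^m$. The ball of radius $R$ for its dual norm is contained in $Z_{s_n}(R,\delta_n)$. The dual lattice of $h_n\mathbb Z^m$ is $h_n^{-1}\mathbb Z^m$, so the assumption gives $\lambda_{j+1}^*\to\infty$. By Theorem 2.1, $\lambda_{m-j}\to0$. Thus, for large $n$, there are linearly independent $u_{1,n},\dots,u_{m-j,n}\in h_n\mathbb Z^m$ with

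$$|u_{i,n}|\to0,\qquad|B_nu_{i,n}|\le\delta_n.$$

Let $U_n$ be their span. For $z=\sum_it_iu_{i,n}\in U_n$, put $\omega_n(z)=\sum_i(t_i-\lfloor t_i\rfloor)u_{i,n}$. Then

$$z-\omega_n(z)\in h_n\mathbb Z^m,\qquad\sup_{z\in U_n}|\omega_n(z)|\to0,\qquad|B_n\omega_n(z)|\le m\delta_n.$$

1) Here $U_n=\mathbb R^m$. Let $z\in\mathscr M(x)$ with $|z|<1$. Since $A(s)$ has full rank, there are $z_n\to z$ with $B_nz_n=b_n$. The points $z_n-\omega_n(z_n)$ converge to $z$. For large $n$ they lie in $Y_n$, and their lower-level value is at most $m^2\delta_n^2<\varepsilon_n$. So they belong to $\mathscr M_n(x_n)$. Such points $z$ are dense in $\mathscr M(x)$, which proves 1).

2) Put $R_n=B_ny_n-b_n$. For large $n$, both points $y_n\pm u_{i,n}$ lie in $Y_n$. The minimality of $y_n$ gives
$$2|\langle R_n,B_nu_{i,n}\rangle|\le|B_nu_{i,n}|^2\le\delta_n^2.$$

The space $U_n\cap\ker B_n$ contains a subspace $E_n$ of dimension $k-j$. Along a subsequence, $E_n$ converges to a subspace $E\subset\ker A(s)$ of the same dimension.

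Let $z\in E$ with $|y+z|<1$, and choose $z_n\in E_n$ with $z_n\to z$. The points $y_n'=y_n+z_n-\omega_n(z_n)$ converge to $y+z$. For large $n$ they lie in $Y_n$, and

$$f(x_n,y_n')-v_n(x_n)=-2\langle R_n,B_n\omega_n(z_n)\rangle+|B_n\omega_n(z_n)|^2\le(m+m^2)\delta_n^2<\varepsilon_n.$$

Such points $y+z$ are dense in $(y+E)\cap Y$, which proves 2). $\square$

**Remark 3.2.** Let $\mathbf A\in\mathscr G$, $0\le j<k$ and $\gamma<\gamma_{j+1}$. By (N$_{j+1}$), the assumption of Proposition 3.3 holds for every convergent sequence $(s_n)$, with any $\theta\in(\gamma/2,\theta_{j+1})$.

The second result says that beyond $\gamma_j$, a vanishing change of decision confines the follower to any prescribed section of codimension $j$.

**Proposition 3.4.** *Assume that $(\mathbf A,\mathbb Z^m)$ satisfies (E$_j$) and that $\gamma>\gamma_j$. Let $x=(s,b)$ be admissible, let $y\in\mathscr M(x)$, and let $E\subset\ker A(s)$ be a subspace of dimension $k-j$. Then there are $x_n=(s_n,b_n)\to x$ with*

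$$\limsup_n\mathscr M_n(x_n)\subset(y+E)\cap Y.$$

*If $y=0$, one can take $b_n=0$.*

*Proof.* Fix $\theta\in(\theta_j,\gamma/2)$, so that $h_n^{-\theta}\sqrt{\varepsilon_n}\to0$. Let $\xi_1,\dots,\xi_j$ be a basis of $\ker A(s)\cap E^\perp$ consisting of vectors of length $1/8$. For large $n$, let $h_n'$ be the dyadic number with $h_n\le h_n'<2h_n$. By (E$_j$) and a diagonal argument, there are $s_n\to s$ and $q_{i,n}\in\mathbb Z^m$ with

$$q_{i,n}/h_n'=\xi_{i,n}+A(s_n)^T\nu_{i,n},\qquad\xi_{i,n}\to\xi_i,\qquad|\nu_{i,n}|\le h_n^{-\theta}.$$

Choose $y_n\in Y_n$ with $y_n\to y$, taking $y_n=0$ if $y=0$. Put $b_n=A(s_n)y_n$. Then $x_n\to x$ and $v_n(x_n)=0$.

Let $y_n+u\in\mathscr M_n(x_n)$. Then $u\in h_n\mathbb Z^m$, $|u|\le2$ and $|A(s_n)u|<\sqrt{\varepsilon_n}$. Uniformly in such $u$,

$$\langle q_{i,n},u\rangle/h_n'=\langle\xi_i,u\rangle+o(1).$$

The left side is an integer multiple of $h_n/h_n'>1/2$. The right side has absolute value at most $1/4+o(1)$. Both therefore vanish for large $n$, and so $\langle\xi_i,u\rangle=o(1)$.

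Hence every point of $\limsup_n\mathscr M_n(x_n)$ has the form $y+u\in Y$, with $A(s)u=0$ and $\langle\xi_i,u\rangle=0$ for all $i$. This means that $u\in E$. $\square$

## 4. The Limit Problems

We consider two kinds of compact sets $X$ of admissible decisions:

* **(H1)** $X=P\times\{0\}$, where $P\subset\mathbb R^d$ is the closure of its interior;
* **(H2)** $X$ is the closure of its interior in $\mathbb R^d\times\mathbb R^\ell$.

Under (H1), define for $0\le j\le k$

$$W_j(x)=\inf_{\substack{E\subset\ker A(s)\\ \dim E=k-j}}\ \max_{y\in E\cap Y}F(x,y),$$

where $E$ ranges over linear subspaces. Thus $w=W_0\ge W_1\ge\dots\ge W_k$, and $W_k(x)=F(x,0)$. Note that $W_k$ is the strong objective $w^o$ only when the reply $y=0$ is a best one for the leader, as it is for positive semidefinite quadratic forms. The description of the last limit as the strong problem in the abstract needs this restriction. In general that limit is $F(\cdot,0)$.

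Under (H2), define

$$w^\partial(x)=\min\{F(x,y):y\in\mathscr M(x),\ |y|=1\}.$$

Locally in $x$, the set $\mathscr M(x)$ is the image of the unit ball of $\mathbb R^k$ under a similarity depending continuously on $x$. This similarity is linear when $b=0$. Hence $w$, $w^o$, $w^\partial$ and all the $W_j$ are continuous.

**Theorem 4.1.** *Let $\mathbf A\in\mathscr G$, let $F$ be continuous, and assume (H1).*

i) *If $\gamma<\gamma_1$, then $w_n$ epi-converges to $w$.*

ii) *If $d\le\min\{k,\ell\}$, $1\le j\le k$ and $\gamma_j<\gamma<\gamma_{j+1}$, then $w_n$ epi-converges to $W_j$.*

iii) *For any $d$, if $\gamma>\gamma_1$ and $W_1=W_k$, then $w_n$ epi-converges to $W_k$.*

*Proof.* Let $0\le j\le k$ and $x_n\to x$ in $X$. We first show that

$$\gamma<\gamma_{j+1}\quad\Longrightarrow\quad\liminf_nw_n(x_n)\ge W_j(x).\tag{6}$$

The point $y_n=0$ minimizes $f(x_n,\cdot)$ on $Y_n$. This proves (6) for $j=k$. For $j<k$, pass to a subsequence realizing the lower limit, and apply Remark 3.2 and Proposition 3.3, 2). The lower limit is at least $\max_{E\cap Y}F(x,\cdot)$ for some $E\subset\ker A(s)$ of dimension $k-j$. This proves (6).

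Next suppose that $j\ge1$, that $\gamma>\gamma_j$, and that (E$_j$) holds. Let $x=(s,0)$ with $s$ interior to $P$, and let $E\subset\ker A(s)$ have dimension $k-j$. Proposition 3.4 with $y=0$ gives $x_n\to x$, with $x_n\in X$ for large $n$, such that
$$\limsup_nw_n(x_n)\le\max_{y\in E\cap Y}F(x,y).$$
By Remark 2.1, condition ii) of Definition 2.1 holds on $X$ with $W=W_j$.

Assertion i) follows from (2) and from (6) with $j=0$. Assertion ii) follows from (6), the preceding paragraph and Proposition 3.2 ii). For iii), use (6) with $j=k$ and the preceding paragraph with $j=1$. $\square$

**Theorem 4.2.** *Let $\mathbf A\in\mathscr G$, let $F$ be continuous, and assume (H2). Then $w_n$ epi-converges*

i) *to $w$, if $\gamma<\gamma_1$;*

ii) *to $w^\partial$, if $\gamma_1<\gamma<\gamma_k$;*

iii) *to $w^o$, if $\gamma>\gamma_k$ and $d\le\min\{k,\ell\}$;*

iv) *to $w^o$, if $\gamma>\gamma_1$ and $F(x,\cdot)$ is concave for every $x$.*

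*Proof.* i) Combine (2), Remark 3.2 and Proposition 3.3, 1).

ii) Let $x$ be interior to $X$, and let $y$ attain $w^\partial(x)$. Choose $E\subset\ker A(s)\cap y^\perp$ of dimension $k-1$. Since $|y|=1$, we have $(y+E)\cap Y=\{y\}$. Proposition 3.4 with $j=1$ gives $x_n\to x$ with $w_n(x_n)\to w^\partial(x)$. By Remark 2.1, condition ii) of Definition 2.1 holds with $W=w^\partial$. This part uses only $\gamma>\gamma_1$.

For the lower bound, let $x_n\to x$ in $X$. Pass to a subsequence that realizes $\liminf_nw_n(x_n)$ and along which minimizers $y_n$ of $f(x_n,\cdot)$ on $Y_n$ converge to some $y\in\mathscr M(x)$. If $|y|=1$, the lower limit is at least $F(x,y)\ge w^\partial(x)$.

If $|y|<1$, apply Remark 3.2 and Proposition 3.3, 2) with $j=k-1$. Along a further subsequence, $\liminf_n\mathscr M_n(x_n)$ contains a whole chord of $\mathscr M(x)$. Its endpoints have norm one, so the lower limit is again at least $w^\partial(x)$.

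iii) The lower bound is in (2). For the upper bound, let $x$ be interior to $X$ and let $y$ attain $w^o(x)$. Apply Proposition 3.4 with $j=k$ and $E=\{0\}$, and then Remark 2.1.

iv) A continuous concave function attains its minimum over the ball $\mathscr M(x)$ on its relative boundary. Hence $w^\partial=w^o$. Use (2) and the first part of the proof of ii). $\square$

All the thresholds $\gamma_1,\dots,\gamma_k$ are smaller than $2m/\ell$. So none of these transitions is visible at a typical fixed decision.

**Proposition 4.1.** *For $\mathbf A\in\mathscr G$ there is a null set $N\subset\mathbb R^d$ with the following property. If $\gamma<2m/\ell$, then $w_n(s,b)\to w(s,b)$ for every $(s,b)\in X$ with $s\notin N$.*

*Proof.* Let $N$ be the exceptional set in (N$_*$), and take $\theta\in(\gamma/2,m/\ell)$. Apply Proposition 3.3, 1) to the constant sequence, and use (2). $\square$

The next example shows that the functions $W_j$ satisfy no constraint beyond continuity and their order.

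**Example 4.1.** Let $\mathbf A\in\mathscr G$, let $P\subset\Omega$ be a closed ball of positive radius, and let $X=P\times\{0\}$. Since $P$ is contractible, $\ker A(s)$ has an orthonormal basis $z_1(s),\dots,z_k(s)$ depending continuously on $s\in P$. Given continuous functions $\phi_0\ge\phi_1\ge\dots\ge\phi_k$ on $P$, put

$$F(x,y)=\phi_k(s)+\sum_{i=1}^k\big(\phi_{i-1}(s)-\phi_k(s)\big)\langle y,z_i(s)\rangle^2.$$

By the Courant–Fischer theorem, $W_j=\phi_j$ for all $j$. Also $w^o=\phi_k$.

In particular, take distinct points $s^0,\dots,s^k\in P$ and
$$\phi_j(s)=|s-s^j|^2+(k-j)(\operatorname{diam}P)^2.$$
The unique solution of $(S)$ is $(s^0,0)$. If $d\le\min\{k,\ell\}$ and $\gamma_j<\gamma<\gamma_{j+1}$, then every sequence of solutions of the problems $(S_n)$ converges to $(s^j,0)$.

**Corollary 4.1.** *Let $\mathbf A\in\mathscr G$, and recall that $\gamma_1=2m/(\ell+\min\{d,k\})$.*

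i) *If $\gamma<\gamma_1$, then for every $X$ satisfying (H1) or (H2) and every continuous $F$,*
$$\emptyset\ne\limsup_n\operatorname{Argmin}S_n\subset\operatorname{Argmin}S.$$

ii) *There are a set $X$ satisfying (H1) and a continuous $F$, convex quadratic in $y$, with the following property. Problem $(S)$ has a unique solution, and whenever $\gamma>\gamma_1$, every sequence of solutions of the problems $(S_n)$ converges to a different point.*

*Proof.* Assertion i) follows from part i) of Theorems 4.1 and 4.2 and the compactness of $X$. For ii), take $s^0\ne s^1$ in Example 4.1, with
$$\phi_0(s)=|s-s^0|^2+(\operatorname{diam}P)^2,\qquad\phi_1(s)=\dots=\phi_k(s)=|s-s^1|^2,$$
and apply Theorem 4.1 iii). $\square$

## 5. Conclusions

The coupling assumptions of [13] make the leader indifferent among the follower's optimal replies. Without them, the tolerance can no longer be chosen freely, even for a convex quadratic follower whose solution set moves continuously. For the grid perturbation and almost every follower of the form (1), the conclusion of [13] extends up to the exponent $\gamma_1$ and no further. Each of the leader's first $k$ matrix parameters lowers this exponent, until it reaches the value $2$ given by rounding.

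Two cases remain open. We have not treated the critical exponents $\gamma=\gamma_j$ for general $F$. When $d>\min\{k,\ell\}$, the first threshold is exact and the lower bound (6) holds, but we have not located the later transitions.
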